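# MAXIMIN-SUFFICIENT LEARNING AGAINST A FAR-SIGHTED OPPONENT: WHAT PATIENCE REVEALS AND WHAT IT COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An informed opponent who best-responds in each diagnostic episode can break ties so that a defender never certifies an ε-maximin policy. We ask what this opponent can hide if it plans ahead, and find that it can hide less. A defender who commits to its whole calibration protocol, and is not charged for calibration payoffs, can pay for information with later queries.

Consider finite models, queries and transcripts, and an exactly optimizing opponent with an unknown bounded stake in the outcome and an unknown discount factor in $[\beta_0,\beta_1]\subset[0,1)$. For small error probability we give a necessary and sufficient condition for certification. It depends on $\beta_0$ but not on $\beta_1$, it weakens as $\beta_0$ grows, and at $\beta_0=0$ it is the known myopic condition. Suppose further that diagnostics use the deployment game, that the pool contains a maximin policy of every model, and that every model has a tie visible in the transcript. Then any $\beta_0>0$ lets the defender certify an exact maximin policy.

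Patience also has a price. Take an unknown $n\times m$ matrix game whose log is one bit chosen by the opponent, with $m\ge2$ and a small ε fixed. Without discounting, the optimal protocol uses $\Theta(n^m)$ calibration episodes per deployment episode. With a known discount factor $\beta\in(0,1)$, it uses $(m\log n+O(1))/\log(1/\beta)+O(n\log n)$ episodes.

## 1 INTRODUCTION

A defender who tests policies before deployment learns from an attacker who would rather it learned nothing. Anonymous (2027) determines when such tests can certify an ε-maximin policy. In the finite exact setting, certification fails exactly when some group of models has no common ε-maximin policy and can produce one common transcript law at every query.

That result assumes that the attacker maximizes its payoff in the current episode. Myopia looks like the defender's best case, since a far-sighted attacker will also give up payoff in order to mislead. But a far-sighted attacker cares which queries come next, and the defender chooses them. By making later queries depend on the transcript, the defender can ask which policies the attacker prefers to face. In a zero-sum game, the policy it least wants to face is a maximin policy.

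We therefore ask which groups of models a far-sighted opponent can keep indistinguishable, and how long it can delay certification when it cannot hide. There are three results.

(i) For finite libraries, pools and alphabets, we characterize certifiability for every interval of discount factors in $[0,1)$ (Theorem 4.3). Raising the least possible discount factor never creates an obstruction.

(ii) When the pool plays the deployment game and contains the maximin policies, visible ties remove every obstruction at any positive discount factor (Corollary 4.4). When no model's attacker values all queries equally, deciding certifiability drops from coNP-complete to polynomial time (Proposition 4.5).

(iii) For matrix games with a one-bit log, we bound the length of calibration from both sides (Theorem 5.1). For a fixed number $m$ of columns and a small fixed tolerance, the bounds identify the exponent $m$ without discounting, and the coefficient $m\log n$ of the horizon with discounting. The matching protocol rehearses every candidate policy that it will not deploy.

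## 2 RELATED WORK

The closest work is Anonymous (2027), from which we take the model, the deployment target and the frequency test. Its Theorems 4.3 and 4.4, with its Remark E.8, give the case $\beta_0=\beta_1=0$ of our characterization. Its Proposition D.6 treats bounded payoff sacrifice as an enlargement of the channel sets, which preserves every obstruction. Amin et al. (2013) and Haghtalab et al. (2022) study discounting agents, and the latter make them nearly myopic by delaying the use of feedback. We borrow this delay to neutralize the stake in deployment. Delay alone cannot remove a myopic obstruction.

Aumann & Maschler (1995) and Ananthakrishnan et al. (2024) show that an informed long-run player can keep its advantage. There the uninformed player is charged for every round, whereas our defender is judged only on what it deploys. Zhang et al. (2025) learn a game through monetary payments, up to terms that do not depend on the agent's own action. Such terms can change the maximin policy, as our running example shows. Amin & Singh (2016) and Liu & Lin (2026) study how variation of a dynamic environment identifies payoffs, and Echenique & Prasad (2019) study incentive-compatible elicitation. We know of no earlier exact condition for strategic transcripts under discounting, and of no counterpart to Theorem 5.1.

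Several of our tools are classical. Continuation play serves as a currency in Abreu et al. (1990). Preferences are elicited through random pairs by Gibbard (1977) and Abreu & Matsushima (1992). Comparing payoffs across a best-response boundary follows Morris & Ui (2004). Our lower bound combines two-cycle monotonicity (Rochet, 1987) with nested piecewise linear functions of the kind used by Nemirovski (1994).

## 3 PROBLEM SETTING

**Game family and objective.** Let Θ be a finite library of zero-sum games with a common defender polytope $X$ of dimension $p$. Write $g_\theta(x)\in[-1,1]$ for the worst-case reward of $x$, which is concave and continuous. Put

$$\mathrm{Gap}_\theta(x)=\max_X g_\theta-g_\theta(x),\qquad \Gamma(\Xi)=\min_{x\in X}\max_{\theta\in\Xi}\mathrm{Gap}_\theta(x).$$

Fix $\varepsilon\ge0$. A nonempty group $\Xi\subseteq\Theta$ is a *conflict* if $\Gamma(\Xi)>\varepsilon$. By Helly's theorem, every conflict contains one with at most $p+1$ members.

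**Diagnostic queries.** The pool $\mathcal Q$ is finite. A query $q$ has a finite alphabet $\mathcal Z_q$ and finitely many pure responses $y$. In model θ, response $y$ gives the attacker the expected payoff $u_\theta(q,y)\in[-1,1]$ and produces the transcript law $K_\theta(q,y)$. The *worth* of a query and the *sacrifice* of a response are

$$a_\theta(q)=\max_y u_\theta(q,y),\qquad s_\theta(q,y)=a_\theta(q)-u_\theta(q,y).$$

The myopic channel $\mathcal P_\theta(q)$ is the convex hull of the laws of the responses with zero sacrifice. A model has a *visible tie* if some $\mathcal P_\theta(q)$ is not a singleton.

**Protocols and far-sighted opponents.** A public history $h$ lists past queries and transcripts. A protocol maps each history to a lottery over announcing a query and stopping with an output $\widehat x$. The attacker knows θ and the protocol, and sees the history. With discount factor $\beta\in[0,1)$ and stopping time τ, it maximizes

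$$\mathbb E\Big[(1-\beta)\sum_{t\le\tau}\beta^{t-1}u_\theta(q_t,y_t)+\beta^\tau J\Big].$$

The *stake* $J$ is a measurable function of the final history and output, with $|J|\le S$ for a known $S\ge1$. Facing the deployed policy forever is the case $J=-g_\theta(\widehat x)$.

Let $W(h)$ be the optimal continuation value. A selector is *β-rational* if, at every history $h$ and announced query $q$, it uses only maximizers of

$$(1-\beta)u_\theta(q,y)+\beta\,\langle K_\theta(q,y),W(h,q,\cdot)\rangle. \tag{3.1}$$

Remaining ties may be broken adaptively and at random. The 0-rational selectors are the myopic ones.

A protocol is *$(\varepsilon,\delta)$-correct on* $B=[\beta_0,\beta_1]$ if

$$\mathbb P\{\tau<\infty,\ \mathrm{Gap}_\theta(\widehat x)\le\varepsilon\}\ge1-\delta$$

for every model, every $\beta\in B$, every stake and every β-rational selector.

**Running example: a tie used as a ballot.** Let

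$$A_0=\tfrac13\begin{pmatrix}3&2\\0&1\end{pmatrix},\qquad A_1=\tfrac13\begin{pmatrix}1&0\\2&3\end{pmatrix},$$

and log only the attacker's column. The maximin policies are row one and row two respectively, and $\Gamma(\{0,1\})=1/6$. The matrices differ by a constant in each row, so their best responses agree at every policy. Against a myopic attacker, no pool certifies any $\varepsilon<1/6$.

Now announce the uniform policy, at which the columns tie. Promise to play row two next if column one is chosen, and row one otherwise. Then repeat a fixed query until the stake is negligible. For every $\beta>0$, model 0 chooses column one and model 1 chooses column two, because the defender's next reward is then $0$ instead of $2/3$.

## 4 CERTIFICATION AND LEARNABILITY

Appendix A proves the results of this section.

### 4.1 LEVERAGE AND ALIGNMENT

A *type* is a pair $\xi=(\theta,\beta)$. Its *leverage* is the most that future queries can be worth to it:

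$$L_\xi=\frac{\beta}{1-\beta}R_\theta,\qquad R_\theta=\max_q a_\theta(q)-\min_q a_\theta(q).$$

The type is *motivated* if $L_\xi>0$. For a motivated type, define the normalized worth $\bar a_\theta=(a_\theta-\min a_\theta)/R_\theta$ and the *potential*

$$\Psi_\xi^q(\phi)=\max_y\Big\{\langle K_\theta(q,y),\phi\rangle-\frac{s_\theta(q,y)}{L_\xi}\Big\},\qquad \phi\in[0,1]^{\mathcal Z_q}. \tag{4.1}$$

Here $\phi(z)$ is the share of the leverage promised after symbol $z$. The potential is convex and piecewise affine, and it vanishes at $0$.

Let $\mathcal K_\xi(q)$ be the set of slopes of its full-dimensional pieces in the cube. Each slope is a transcript law. The type is *steerable* if $|\mathcal K_\xi(q)|\ge2$ for some $q$, and *rigid* otherwise.

**Lemma 4.1** (Test for steerability). *A motivated type is steerable if and only if there are a query $q$, a myopic best response $y^\star$ and a response $y$ with*

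$$s_\theta(q,y)<L_\xi\,\mathrm{TV}\big(K_\theta(q,y),K_\theta(q,y^\star)\big).$$

*In particular, a motivated type with a visible tie is steerable.*

**Definition 4.2** (Alignment). A finite set of types with no motivated member is *aligned* if its myopic channels have a common law at every query. A finite set with a motivated member is aligned if:

- **(A1)** all motivated members have the same potentials, and hence the same slope sets $\mathcal K(q)$;
- **(A2)** if they are steerable, they also have the same β and the same $\bar a_\theta$;
- **(A3)** $\mathcal K(q)\subseteq\mathcal P_\theta(q)$ for every query and every unmotivated member.

A group of models Ξ is *β-aligned* if $\Xi\times\{\beta\}$ is aligned.

### 4.2 A MATCHED CHARACTERIZATION

**Theorem 4.3** (A matched condition for every discount factor). *Assume finite models, queries, responses and alphabets. Let $0\le\beta_0\le\beta_1<1$ and $0<\delta<1/(p+1)$.*

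1. *An $(\varepsilon,\delta)$-correct protocol on $[\beta_0,\beta_1]$ exists if and only if no conflict is $\beta_0$-aligned.*
2. *In that case there is one of deterministic length $O(\log(S/\delta))$, with a constant that depends on the library, the pool, ε and the interval.*
3. *A group that is β-aligned is $\beta'$-aligned for every $\beta'\in[0,\beta]$.*

No type is motivated at $\beta=0$, so 0-alignment is the joint strategic equivalence of Anonymous (2027). By part 3, myopia is the hardest case for the possibility of certification. Taking $\beta_0=0<\beta_1$ also shows that the myopic condition remains sufficient when the attacker may be far-sighted.

The main step is the necessity of (A2). Suppose a promise can move the attacker from one transcript law to another. Models that stay indistinguishable must then switch at exactly the same promises. The boundary between the two behaviors determines the attacker's preferences over the whole pool, and also its discount factor.

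### 4.3 VISIBLE TIES AND THE COLLAPSE OF THE JOINT OBSTRUCTION

**Corollary 4.4** (Visible ties reveal a maximin policy). *Suppose each query announces a policy $x^q$ in the deployment game, so that $a_\theta(q)=-g_\theta(x^q)$, and the pool contains a maximin policy of every model. Then every β-aligned group with a steerable member has $\Gamma=0$.*

*If moreover every model has a visible tie, then a $(0,\delta)$-correct protocol exists on $[\beta_0,\beta_1]$ for all $0<\beta_0\le\beta_1<1$ and all $\delta>0$.*

The log need not record any reward. For example, take matrix games with only the column logged, in none of which a single column is the unique best response to every policy. The simplex is connected, so each model has a tie somewhere. A pool of at most $2|\Theta|$ policies then suffices.

**Proposition 4.5** (Complexity of the condition). *Let ε, $\beta_0$, the deployment matrices, the payoffs and the laws be explicit rationals, and assume $R_\theta>0$ for all θ. For $\beta_0=0$, deciding whether no conflict is $\beta_0$-aligned is coNP-complete. For $\beta_0>0$, the aligned groups are the subsets of the classes of an equivalence relation, and the same question is decidable in polynomial time.*

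For such libraries, the gap between joint and pairwise indistinguishability therefore exists only under exact myopia.

## 5 THE PRICE OF PATIENCE

The protocol behind Theorem 4.3 waits until deployment no longer matters to the attacker. We now determine how long calibration must last, in a setting where communication is free and only incentives are costly.

The game is an unknown matrix $A\in[-1,1]^{n\times m}$, with $g_A(x)=\min_j(x^\top A)_j$. Any $x$ in the simplex $\Delta_n$ may be announced. In each episode the attacker picks a column and a bit. The bit does not affect payoffs and is the only thing logged, so a myopic attacker can conceal everything.

The far-sighted attacker minimizes

$$\mathbb E\Big[\sum_{t\le\tau}w_t\,(x_t^\top A)_{j_t}+d_\tau\,g_A(\widehat x)\Big],$$

with weights known to the defender. We consider two cases.

- *Undiscounted*, with $N\ge1$ deployment episodes: $w_t=1$ and $d_\tau=N$.
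- *Discounted*, with permanent deployment and $0<\beta<1$: $w_t=(1-\beta)\beta^{t-1}$ and $d_\tau=\beta^\tau$.

Let $T^\star$ be the least $T$ for which some protocol always outputs a policy by episode $T$ and is $(\varepsilon,\delta)$-correct for every $A$ and every optimal selector.

**Theorem 5.1** (Length of calibration with a one-bit log). *Let $n\ge2m$, $0<\varepsilon\le1/(m(m+1))$ and $0<\delta<1$. Put*

$$k_-=\frac{1-\delta}{2}\Big(\frac{n}{m^2}\Big)^m,\qquad k_+=\Big(\frac{15n}{m\varepsilon}\Big)^m,\qquad b=\lceil2nm\log_2(mk_+)\rceil+2.$$

*In the undiscounted case,*

$$(k_--1)N\ \le\ T^\star\ \le\ (k_+-1)N+b.$$

*In the discounted case,*

$$\frac{\log k_-}{\log(1/\beta)}\ \le\ T^\star\ \le\ \frac{\log k_+}{\log(1/\beta)}+b.$$

The proof is in Appendix B. For fixed $m\ge2$, ε and δ, and $n\to\infty$, the two cases give respectively

$$T^\star=\Theta(n^mN),\qquad T^\star=\frac{m\log n+O(1)}{\log(1/\beta)}+O(n\log n).$$

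For growing $m$, take $n\ge4$, $m=\lfloor\sqrt n/2\rfloor$, $\varepsilon=1/n$ and $\delta\le1/2$. A single undiscounted deployment episode then forces at least $2^{\sqrt n-4}-1$ calibration episodes. For any fixed $\beta\in(0,1)$, $O(n^2\log n)$ episodes suffice.

The upper bound exposes the attacker equally to all sparse candidate policies, so that it does not care which one is deployed. The lower bound shows that this exhaustive device has the right exponent. The attacker must be compensated for disclosing the last row of the maximin support. That compensation is an exposure which it would also like to avoid, so it must be compensated for disclosing the previous row, and so on. Each row multiplies the cost by a factor of order $n/m^2$.

**Scope and limitations.** All results assume commitment to the protocol and an exactly optimizing attacker. The converse in Theorem 4.3 uses the requirement of correctness for every stake. A defender who knows the stake may gain further leverage from deployment itself. The protocol of Theorem 5.1 needs the exact weights and is not claimed to be computationally efficient. Its lower bound concerns the one-bit log, and richer logs may be cheaper.

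## 6 CONCLUSION

In the finite setting, a far-sighted opponent can keep models indistinguishable only if they are aligned. Once it can be steered, alignment forces the motivated models to share their preferences over queries, which under the hypotheses of Corollary 4.4 gives away a maximin policy. What the opponent keeps is the power to delay, which Theorem 5.1 quantifies for a one-bit log.

Two questions remain. The first is the price of patience when columns are logged. The second is its growth for $n\times n$ games with a one-bit log at $\varepsilon=1/n$. There, duplicating columns in our lower bound gives $2^{\Omega(\sqrt n)}$ undiscounted episodes per deployment episode, while our protocol uses $2^{O(n\log n)}$.

## REFERENCES

D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica*, 60(5), 1992.

D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58(5), 1990.

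K. Amin, A. Rostamizadeh, and U. Syed. Learning prices for repeated auctions with strategic buyers. In *NeurIPS*, 2013.

K. Amin and S. Singh. Towards resolving unidentifiability in inverse reinforcement learning. arXiv:1601.06569, 2016.

N. Ananthakrishnan, N. Haghtalab, C. Podimata, and K. Yang. Is knowledge power? On the (im)possibility of learning from strategic interactions. In *NeurIPS*, 2024.

Anonymous. Maximin-sufficient learning under strategic feedback in zero-sum games with an informed opponent. Under review at ICLR, 2027.

R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

F. Echenique and S. Prasad. Incentive compatible active learning. arXiv:1911.05171, 2019.

A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45(3), 1977.

N. Haghtalab, T. Lykouris, S. Nietert, and A. Wei. Learning in Stackelberg games with non-myopic agents. In *EC*, 2022. arXiv:2208.09407.

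H. Liu and Z. Lin. What variation identifies payoffs in a dynamic game? arXiv:2609.14069, 2026.

S. Morris and T. Ui. Best response equivalence. *Games and Economic Behavior*, 49(2), 2004.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2), 1987.

B. H. Zhang, T. Lin, Y. Chen, and T. Sandholm. Learning a game by paying the agents. arXiv:2503.01976, 2025.

## A PROOFS FOR CERTIFICATION AND LEARNABILITY

Throughout, a *piece* of a potential is a closed full-dimensional region of the cube on which it equals one of the affine functions in (4.1). The pieces cover the cube. On a piece with slope $K$, some response with law $K$ attains the maximum.

### A.1 Steerability and monotonicity

*Proof of Lemma 4.1.* Fix $q$ and a best response with law $K^\star$. Then $\Psi_\xi^q(\phi)\ge\langle K^\star,\phi\rangle$, with equality at $0$. If the potential is affine on the cube, its slope is a probability vector that dominates $K^\star$ in every coordinate, and so equals $K^\star$.

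Hence the potential is affine if and only if

$$\langle K_\theta(q,y)-K^\star,\phi\rangle\le s_\theta(q,y)/L_\xi\quad\text{for all } y \text{ and } \phi.$$

The maximum of the left side over the cube is the total variation distance. □

**Lemma A.1** (Lowering the discount factors). *If $\{(\theta,\beta_\theta):\theta\in\Xi\}$ is aligned and $\beta_\theta\ge\beta_0$ for all θ, then Ξ is $\beta_0$-aligned.*

*Proof.* If no member is motivated, none is motivated at $\beta_0$, and the claim is immediate. Assume some member is motivated.

Let $\beta_0=0$. For each $q$, take the slope $K$ of a piece containing $0$. For each motivated member, $K$ is the law of a response with zero sacrifice. For the other members, $K\in\mathcal P_\theta(q)$ by (A3). So $K$ is a common myopic law.

Let $\beta_0>0$. The same models are motivated at $\beta_0$, and

$$\Psi^q_{\theta,\beta_0}(\phi)=\rho_\theta^{-1}\Psi^q_{\theta,\beta_\theta}(\rho_\theta\phi),\qquad \rho_\theta=\frac{\beta_0(1-\beta_\theta)}{\beta_\theta(1-\beta_0)}\in(0,1].$$

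The slope sets can only shrink, which preserves (A3). If the members were rigid, their potentials are linear and do not change. If they were steerable, (A2) makes $\rho_\theta$ and $\bar a_\theta$ common to them. In both cases (A1) and (A2) hold at $\beta_0$. □

### A.2 Aligned models can imitate each other

**Lemma A.2** (A common law under every protocol). *Let Ξ be β-aligned, and give model θ the constant stake $J=\min_q a_\theta(q)$. For every protocol there are β-rational selectors under which all models in Ξ induce the same law of the history, the stopping time and the output.*

*Proof.* Fix a history $h$ and an announced query $q$. It suffices to find one law that every member can produce rationally. Induction on the length of the history then gives the claim.

For an unmotivated member, either $\beta=0$, or $a_\theta$ is constant and hence so is $W$. In both cases every law in $\mathcal P_\theta(q)$ is rational. This settles the case with no motivated member.

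For a motivated member, put $\overline W=(W-\min a_\theta)/R_\theta$. It lies in $[0,1]$, because myopic play guarantees $\min a_\theta$ and no payoff exceeds $\max a_\theta$. Let $\pi(q\mid h)$ be the probability that the protocol announces $q$ at $h$. Stopping has normalized value zero, so the Bellman equation reads

$$\overline W(h)=\sum_q\pi(q\mid h)\Big[(1-\beta)\bar a_\theta(q)+\beta\,\Psi_\xi^q\big(\overline W(h,q,\cdot)\big)\Big]. \tag{A.1}$$

The maximizers of (3.1) are those of (4.1) at $\phi=\overline W(h,q,\cdot)$.

If the motivated members are rigid, let $K$ be the single element of $\mathcal K(q)$. Each of them has a response with law $K$ that is optimal at every φ.

If they are steerable, (A1) and (A2) make (A.1) the same equation for all of them. Potentials are 1-Lipschitz in the sup norm and $\beta<1$, so the equation has at most one solution with values in $[0,1]$. All motivated members therefore face the same φ. Let $K$ be the slope of a piece containing it.

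In both cases $K$ is rational for every motivated member. By (A3) it is rational for the others. □

### A.3 Contracts separate all other types

A *contract* $c=(q,\sigma)$ of length $D$ consists of a query and a schedule

$$\sigma\in\Sigma=\Delta(\mathcal Q)^{\mathcal Z_q\times\{1,\dots,D\}}.$$

The defender announces $q$ and observes $z$. It then draws the next $D$ queries from $\sigma_{z,1},\dots,\sigma_{z,D}$ and ignores their transcripts. Type $\xi=(\theta,\beta)$ scores its opening response by

$$u_\theta(q,y)+\sum_zK_\theta(q,y)(z)\sum_{k=1}^D\beta^k\langle\sigma_{z,k},a_\theta\rangle. \tag{A.2}$$

Let $\mathcal P^\eta_\xi(c)$ be the convex hull of the laws of the responses whose score is within η of the maximum. Write $\mathcal P_\xi(c)$ when $\eta=0$.

**Lemma A.3** (A common law under every contract forces alignment). *If a finite set of types satisfies $\bigcap_\xi\mathcal P_\xi(c)\ne\varnothing$ for every contract $c$, then it is aligned.*

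*Proof.* For an unmotivated type, the second term of (A.2) does not depend on $y$, so $\mathcal P_\xi(c)=\mathcal P_\theta(q)$. This settles the case with no motivated member. Assume there is one.

*Step 1: one law on each cell.* Fix $q$ and $D\ge2$. For motivated ξ, let $G_\xi(\sigma)$ be the maximum of (A.2). It is convex and piecewise affine on Σ. The linear form

$$\ell_\xi(v)=\sum_{k=1}^D\beta^k\langle v_k,a_\theta\rangle$$

is nonzero on the direction space of $\Delta(\mathcal Q)^D$, since $\beta>0$ and $a_\theta$ is not constant. As a function of σ, the score of a response with law $K$ has the differential

$$K\otimes\ell_\xi:\ (v^z)_z\mapsto\sum_zK(z)\,\ell_\xi(v^z).$$

Because $\ell_\xi\ne0$, this differential determines $K$.

Cut Σ by finitely many hyperplanes into full-dimensional cells on which every $G_\xi$ is affine. At an interior point of a cell $C$, every maximizing response has the same differential as $G_\xi$. So $\mathcal P_\xi(c)$ is a single law, constant on the interior of $C$. By hypothesis this law $K^C$ is the same for all motivated members, and it lies in $\mathcal P_\theta(q)$ for all unmotivated members.

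*Step 2: every slope occurs.* Define

$$\phi_\xi(\sigma)(z)=(1-\beta)\sum_{k=1}^D\beta^{k-1}\langle\sigma_{z,k},\bar a_\theta\rangle.$$

This affine map sends Σ onto $[0,1-\beta^D]^{\mathcal Z_q}$. Up to an additive constant, (A.2) is $L_\xi$ times the expression maximized in (4.1) at $\phi_\xi(\sigma)$. In particular,

$$G_\xi=\text{const}+L_\xi\,\Psi_\xi^q\circ\phi_\xi.$$

For all large $D$, the interior of each piece of $\Psi_\xi^q$ has a nonempty relatively open preimage in Σ, and this preimage meets the interior of a cell. So every element of $\mathcal K_\xi(q)$ equals some $K^C$. This gives the inclusion in (A3).

*Step 3: no switch.* Suppose that for every $q$ and $D\ge2$ the law $K^C$ does not depend on $C$. By Step 2, the sets $\mathcal K_\xi(q)$ of the motivated members are one and the same singleton. The potentials vanish at $0$, so they are the same linear function. Thus (A1) holds, and (A2) is vacuous.

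*Step 4: a switch.* Otherwise, for some $q$ and $D\ge2$, two cells $C,C'$ with a common facet have $e=K^{C'}-K^C\ne0$. Here we use that any two cells are joined by a chain of cells with common facets.

For motivated ξ, subtract the affine expression of $G_\xi$ on $C$ from its expression on $C'$. The difference vanishes on the facet, is nonnegative on $C'$ by convexity, and has the nonzero differential $e\otimes\ell_\xi$. For two motivated members $\xi=(\theta,\beta)$ and $\xi'=(\theta',\beta')$, the forms $e\otimes\ell_\xi$ and $e\otimes\ell_{\xi'}$ therefore have the same kernel and the same orientation.

Hence $\ell_{\xi'}=\rho\,\ell_\xi$ for some $\rho>0$. This means that $(\beta')^ka_{\theta'}-\rho\beta^ka_\theta$ is constant on $\mathcal Q$ for $k=1,2$. The case $k=1$ gives $\bar a_{\theta'}=\bar a_\theta$. Comparing ranges gives $(\beta')^kR_{\theta'}=\rho\beta^kR_\theta$ for $k=1,2$, so $\beta'=\beta$. This proves (A2).

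It follows that $\phi_\xi=\phi_{\xi'}$ and $\ell_\xi/L_\xi=\ell_{\xi'}/L_{\xi'}$ for every $q$ and $D$. By Step 1, the continuous functions $\Psi^q_\xi\circ\phi_\xi$ and $\Psi^q_{\xi'}\circ\phi_\xi$ have the same differential on every cell, so they differ by a constant. The constant is zero because both potentials vanish at $0$. Letting $D\to\infty$ proves (A1). □

### A.4 The characterization and its consequences

*Proof of Theorem 4.3.* Part 3 is a case of Lemma A.1.

*Necessity.* Let Ξ be a $\beta_0$-aligned conflict. For any protocol, take the stakes and selectors of Lemma A.2. Choose a conflict $\Xi'\subseteq\Xi$ with at most $p+1$ members. No output is correct for all of $\Xi'$, and the output has the same law under all its members. So some member fails with probability at least $1/(p+1)>\delta$.

*Sufficiency: finitely many contracts.* Let $B=[\beta_0,\beta_1]$. Take a conflict Ξ and a vector $(\beta_\theta)\in B^\Xi$. By Lemma A.1 the corresponding types are not aligned. By Lemma A.3, some contract $c$ has $\bigcap_{\theta\in\Xi}\mathcal P_{\theta,\beta_\theta}(c)=\varnothing$.

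There are finitely many responses, and (A.2) is continuous in β. So for some $\eta>0$ and all $(\beta'_\theta)$ near $(\beta_\theta)$,

$$\mathcal P^\eta_{\theta,\beta'_\theta}(c)\subseteq\mathcal P_{\theta,\beta_\theta}(c)\qquad(\theta\in\Xi).$$

Each $B^\Xi$ is compact and there are finitely many conflicts. We obtain a finite set $\mathcal C$ of contracts and one $\eta>0$ such that, for every conflict Ξ and every $(\beta_\theta)\in B^\Xi$,

$$\bigcap_{\theta\in\Xi}\mathcal P^\eta_{\theta,\beta_\theta}(c)=\varnothing\quad\text{for some }c\in\mathcal C. \tag{A.3}$$

Only finitely many distinct polytopes occur here. Hence there is $\varsigma>0$ such that no vector is within sup-distance ς of every member of a family of them with empty intersection.

*The protocol.* Run each contract in $\mathcal C$ exactly $r$ times, in a fixed order. Then repeat a fixed query $D_0\ge1$ times, where $2S\beta_1^{D_0}/(1-\beta_1)\le\eta$. Let $\widehat P_c$ be the empirical law of the $r$ opening transcripts of $c$, and put

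$$\widehat\Theta=\Big\{\theta:\ \text{for some }\beta\in B,\ \ \mathrm{dist}_\infty\big(\widehat P_c,\mathcal P^\eta_{\theta,\beta}(c)\big)\le\varsigma\ \text{ for all }c\in\mathcal C\Big\}.$$

By (A.3) and the choice of ς, the set $\widehat\Theta$ is never a conflict. Output a policy that is ε-maximin for all its members.

*Coverage.* Let $\xi=(\theta,\beta)$ be the true type. With stake zero, the value of everything after a contract is independent of the history. At the opening episode of a contract, (3.1) divided by $1-\beta$ is then (A.2) plus a constant.

A stake bounded by $S$ changes each continuation value there by at most $S\beta^{D_0}$, and so changes each score by at most $\eta/2$. Thus every opening transcript of $c$ has its conditional law in the convex set $\mathcal P^\eta_\xi(c)$, and the average of these laws lies there too.

By the Azuma–Hoeffding inequality and a union bound,

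$$\mathbb P\{\theta\notin\widehat\Theta\}\le2|\mathcal C|\max_q|\mathcal Z_q|\,e^{-2r\varsigma^2}.$$

A choice $r=O(\log(1/\delta))$ makes this at most δ, which proves sufficiency and part 2. This direction works for every $\delta>0$. □

*Proof of Corollary 4.4.* Let a β-aligned group have a steerable member θ, so that $\beta>0$. Let $q$ announce a maximin policy of θ. Then $q$ minimizes $a_\theta$.

By (A2), $q$ minimizes $a_{\theta'}$ for every motivated member. It also does so for every unmotivated member, whose worth is constant. The pool contains a maximin policy of $\theta'$, so $g_{\theta'}(x^q)=\max_Xg_{\theta'}$. Hence $\Gamma=0$.

Now let every model have a visible tie, and let $\beta_0>0$. By Lemma 4.1, every motivated type is steerable. In a group with no motivated member, every worth is constant, so every pool policy is maximin for all members. Thus every $\beta_0$-aligned group has $\Gamma=0$, and the sufficiency proof above applies with $\varepsilon=0$. □

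*Proof of Proposition 4.5.* For $\beta_0>0$, every type is motivated. Conditions (A1) and (A2) are equalities, and steerability is determined by the potentials. So they define an equivalence relation.

The inequality $\Psi^q_\xi\le\Psi^q_{\xi'}$ on the cube is tested by one linear program per response of ξ. Steerability is tested by Lemma 4.1. One further linear program computes Γ of each class.

For $\beta_0=0$, a 0-aligned conflict can be verified by linear programming, so the problem is in coNP.

For hardness, take a 3-CNF formula with $r\ge2$ clauses. Let $X=\Delta_r$ and $\varepsilon=1/(2r)$. For each literal λ of clause $j$, create a model $(j,\lambda)$ with $g(x)=1-x_j$, so that its gap is $x_j$. A group is a conflict exactly when every clause index occurs in it.

Create one query per variable, with two logged responses, *true* and *false*. In model $(j,\lambda)$, a response pays $0$ if it falsifies λ, and pays $1$ otherwise. Add one query with a single response, a single symbol and payoff $0$, so that $R_\theta=1$.

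A group is 0-aligned exactly when its literals are consistent. A 0-aligned conflict therefore exists if and only if the formula is satisfiable. □

## B PROOF OF THE BOUNDS ON CALIBRATION LENGTH

### B.1 The lower bounds of Theorem 5.1

Fix a correct protocol that stops by episode $T$. Put $d=N$ in the undiscounted case and $d=\beta^T$ in the discounted case, so that $d_\tau\ge d$ always.

*Exposure measures.* For each game $A$, backward induction gives an optimal selector that depends only on the public history. Columns are not logged, so its columns are myopic best responses. Under this selector, define a measure on $\Delta_n$ by

$$\mu_A(E)=\mathbb E\Big[\sum_{t\le\tau}w_t\mathbf 1\{x_t\in E\}+d_\tau\mathbf 1\{\widehat x\in E\}\Big].$$

The attacker's loss is $\int g_A\,d\mu_A$. Correctness gives

$$\mu_A\{x:\mathrm{Gap}_A(x)\le\varepsilon\}\ge(1-\delta)d. \tag{B.1}$$

The attacker in game $A$ could send the bits used in another game $A'$ while choosing its own best columns. Hence $\int g_A\,d\mu_A\le\int g_A\,d\mu_{A'}$. Adding the same inequality with the games exchanged gives

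$$\int(g_{A'}-g_A)\,d\mu_A\ \ge\ \int(g_{A'}-g_A)\,d\mu_{A'}. \tag{B.2}$$

*A tree of games.* Let $\alpha=2/(m(m+1))$, so that $\varepsilon\le\alpha/2$. For a sequence $I=(i_1,\dots,i_k)$ of distinct rows with $0\le k\le m$, define

$$f_I(x)=\min\{k\alpha,\ x_{i_1},\ \alpha+x_{i_2},\ \dots,\ (k-1)\alpha+x_{i_k}\},\qquad F_I=\{x:f_I(x)=k\alpha\}.$$

For the empty sequence, $f_\varnothing=0$ and $F_\varnothing=\Delta_n$.

For $k<m$, the minimum has at most $m$ affine terms. For $k=m$, the constant term is redundant, because the average of the other terms is at most $1/m+(m-1)\alpha/2=m\alpha$. The value $m\alpha$ is attained at $x_{i_j}=(m-j+1)\alpha$.

All terms take values in $[0,2]$ on the simplex. After duplicating columns if necessary, $f_I-1$ is therefore $g_A$ for some $A\in[-1,1]^{n\times m}$. Write $\mu_I$ for the exposure measure of this game.

*One level of the tree.* Let $k<m$, and let $Ii$ extend $I$ by a new row $i$. Outside $F_I$, one of the first $k$ nonconstant terms is below $k\alpha$, so $f_{Ii}=f_I$ there. On $F_I$, we have $k\alpha\le f_{Ii}\le k\alpha+x_i$. Thus

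$$0\le f_{Ii}(x)-f_I(x)\le x_i\,\mathbf 1\{x\in F_I\}.$$

Sum over the $n-k$ new rows, use $\sum_ix_i\le1$, and apply (B.2):

$$\mu_I(F_I)\ \ge\ \sum_i\int(f_{Ii}-f_I)\,d\mu_I\ \ge\ \sum_i\int(f_{Ii}-f_I)\,d\mu_{Ii}. \tag{B.3}$$

The integrand is nonnegative and is at least $f_{Ii}-k\alpha$. It is therefore at least α on $F_{Ii}$, and each term on the right of (B.3) is at least $\alpha\,\mu_{Ii}(F_{Ii})$.

When $k=m-1$, the integrand is also at least $\alpha-\varepsilon\ge\alpha/2$ at every ε-maximin policy of game $Ii$. By (B.1), each term is then at least $\alpha(1-\delta)d/2$.

*All levels.* Induction from $k=m-1$ down to $k=0$ gives

$$\mu_\varnothing(\Delta_n)\ \ge\ n(n-1)\cdots(n-m+1)\,\alpha^m\,\frac{1-\delta}{2}\,d\ \ge\ k_-d.$$

The last step uses $(n-m+1)\alpha\ge n/m^2$, which holds for $n\ge2m$.

In the undiscounted case the left side is at most $T+N$, so $T\ge(k_--1)N$. In the discounted case it equals $1$, so $k_-\beta^T\le1$. These are the two lower bounds. □

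### B.2 The upper bounds of Theorem 5.1

*Candidates.* A vertex solution of the maximin linear program has at most $m$ nonzero coordinates. Let $\mathcal N$ be the set of policies with at most $m$ nonzero coordinates, all multiples of $1/r$, where $r=\lceil m/\varepsilon\rceil$.

Rounding moves a vertex solution by at most $m/r\le\varepsilon$ in $\ell_1$. So $\mathcal N$ contains an ε-maximin policy of every game. Its size $k$ satisfies

$$2\le k\le\binom nm\binom{r+m}{m}\le\Big(\frac{en}{m}\Big)^m\Big(\frac{2e}{\varepsilon}\Big)^m\le k_+.$$

*Rankings.* Each game ranks $\mathcal N$ by $g_A$, with ties broken by a fixed order. This ranking is determined by the signs of the $H=\binom{km}{2}$ differences between the numbers $(x^\top A)_j$, for $x\in\mathcal N$ and $j\le m$. These differences are linear forms in the $nm$ entries of $A$.

A family of $H$ linear forms in $\nu$ variables has at most $(2H+1)^\nu$ sign patterns. Indeed, a new nonzero form splits only those sign classes that meet its kernel, and splits each into at most three. The maximal count therefore obeys $F(H,\nu)\le F(H-1,\nu)+2F(H-1,\nu-1)$, and the bound follows by induction.

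Hence at most $(km)^{2nm}$ rankings occur. Fix a map from the strings of $b-2$ bits onto these rankings.

*The protocol* has three phases.

1. **Report.** Announce a fixed policy for $b-2$ episodes and decode the bits as a ranking. Let $\widehat x$ be its top element.
2. **Prize.** Draw a uniform pair of distinct candidates. For one episode, announce the member that is ranked lower.
3. **Rehearsal.** Run $D$ further episodes and output $\widehat x$. Take $D=(k-1)N$ in the undiscounted case, and $D=\lceil\log k/\log(1/\beta)\rceil$ in the discounted case.

To specify the rehearsal, let $w$ be the total weight of its episodes and let $d$ be the deployment weight. The choice of $D$ gives $w\ge(k-1)d$. In each rehearsal episode, announce each candidate other than $\widehat x$ with probability $(w+d)/(kw)$. Announce $\widehat x$ with the remaining probability $((w+d)/k-d)/w$, which is nonnegative.

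*Correctness.* Over rehearsal and deployment together, every candidate has expected weight $(w+d)/k$, whatever the report. So the report affects the attacker's loss only through the prize episode, whose weight is positive.

The expected loss in that episode is at least the average of $\min\{g_A(x),g_A(x')\}$ over all pairs. Equality holds exactly when the reported ranking is consistent with $g_A$, and the true ranking can be reported. Every optimal report is therefore consistent with $g_A$.

Its top element maximizes $g_A$ over $\mathcal N$, and so is ε-maximin with probability one. The protocol lasts $b-1+D$ episodes, which gives both upper bounds. □
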